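# Minimax Rates of Stochastic Approximation for Streaming Data with Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A streaming-batch can be far larger than all the data before it. We ask how much of such a burst can be recovered from the smaller batches that follow, when each observation provides one gradient and is then discarded. For strongly convex objectives with a Lipschitz Hessian, we show that the dimension-free minimax error is governed by an explicit recursion in the batch sizes. The recursion gives the exact exponent of the error for every stream whose batch sizes tend to infinity, and for constant streams with sparse bursts. For all other streams, it gives the exponent up to a constant factor. In particular, $k$ large bursts separating stretches of $m$ ordinary observations give the minimax mean squared error $m^{-1-k/2+o(1)}$, whereas streaming gradient descent and its averages remain at order $m^{-1}$. The upper bound is attained without knowing future batch sizes. The lower bound holds for all randomized methods, with additive i.i.d. Gaussian noise.

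*Keywords:* stochastic approximation, streaming data, minimax rates, gradient transport, Gaussian random fields

## 1. Introduction

In a data stream, the learner does not choose its batch sizes. Godichon-Baggioni, Werge and Wintenberger (2021) study this setting through the stochastic streaming gradient (SSG), which takes one step per batch, and its average (ASSG). For batch sizes $n_t=C_\rho t^\rho$ with $|\rho|<1$, they show that ASSG has error of order $1/N_t$, where $N_t$ counts all observations so far.

Now suppose that one batch is so large that its gradient is essentially exact. A single exact gradient reduces the worst-case error by only a constant factor, so most of this burst is not used on arrival. Is the rest lost, or can the small batches that follow recover it? We determine how much can be recovered: a burst followed by $m$ observations can multiply the existing precision by about $\sqrt m$.

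Earlier results do not cover this question. Optimal rates are known at a fixed noise level (Aybat et al., 2019), instance-optimal rates are studied by Jiang and Pananjady (2026), and regularly growing batches by Lei and Shanbhag (2020). The general lower bounds of Woodworth et al. (2018) depend on the number of rounds and the total sample size. Tyurin (2024) allows arbitrary computation dynamics, without exploiting a Lipschitz Hessian. Variance-reduced methods do combine accurate and noisy gradients (Johnson and Zhang, 2013; Mahdavi et al., 2013; Frostig et al., 2015), but they evaluate the same loss at two points, which is a stronger oracle than that of SSG. To our knowledge, neither the rates below nor the matching lower bound were known.

Section 2 presents the method and its error bound. Section 3 gives the lower bound, and Section 4 evaluates the rate on several streams. Proofs are in Section 6.

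### 1.1. Objectives with a Lipschitz Hessian

Fix $0<\mu<C_\nabla$ and $C_\delta,D>0$. We minimize a twice differentiable $L:\mathbb R^d\to\mathbb R$, with minimizer $\theta^*$, such that for all $\theta,\theta'$,

$$\mu I\preceq\nabla^2L(\theta)\preceq C_\nabla I,\qquad \|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le C_\delta\|\theta-\theta'\|,\qquad\|\theta^*\|\le D.\tag{1}$$

We write

$$\kappa=\frac{C_\nabla}{\mu},\qquad\lambda=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2>1.$$

Thus $\lambda$ is the optimal asymptotic gain in squared error per exact gradient on quadratics (Nemirovski, 1992).

### 1.2. Problem Formulation

A *stream* is a deterministic sequence of positive integers $(n_t)_{t\ge1}$, with $N_t=n_1+\dots+n_t$ and $N_0=0$. In round $t$, the losses $l_{t,1},\dots,l_{t,n_t}$ arrive. A *learner* chooses one point for each loss, using earlier rounds and its own randomness, and observes the $n_t$ gradients.

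Let $\mathcal F_{t-1}$ contain the information before round $t$, and let $\mathcal F_{t-1,i}$ also contain $l_{t,1},\dots,l_{t,i}$. Fix $C_l\ge C_\nabla$ and $\sigma>0$. We use the second-moment conditions of Godichon-Baggioni et al. (2021), for every bounded $\mathcal F_{t-1}$-measurable $\theta$.

**Assumption A1.** $\mathbb E[\nabla l_{t,i}(\theta)\mid\mathcal F_{t-1,i-1}]=\nabla L(\theta)$.

**Assumption A2.** $\mathbb E[\|\nabla l_{t,i}(\theta)-\nabla l_{t,i}(\theta^*)\|^2\mid\mathcal F_{t-1}]\le C_l^2\|\theta-\theta^*\|^2$.

**Assumption A3.** $\mathbb E[\|\nabla l_{t,i}(\theta^*)\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

The dimension-free minimax risk of the stream is

$$\mathcal R_t=\sup_{d\ge1}\ \inf_{\text{learner}}\ \sup_{(1),\ \text{A1–A3}}\ \mathbb E\|\theta_t-\theta^*\|^2,$$

where $\theta_t$ is the learner's estimate after round $t$. We compare it with the *effective sample size*, defined by $M_{-1}=0$ and

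$$M_t=\min_{0\le s\le t}\Psi_{N_t-N_s}(M_{s-1}),\qquad\Psi_m(M)=\max\left\{1+m,\ \lambda\sqrt{1+m}\,M\right\}.\tag{2}$$

The term with index $s\ge1$ does not involve $n_s$. It limits what batch $s$ can contribute, however large that batch is.

To unroll (2), take a set of *cuts* $S=\{s_1<\dots<s_k\}\subseteq\{1,\dots,t\}$, and put $s_0=0$ and $s_{k+1}=t+1$. The rounds strictly between $s_j$ and $s_{j+1}$ form a *block*, possibly empty, with $m_j$ observations. Since each $\Psi_m$ is non-decreasing,

$$M_t=\min_SW(S),\qquad W(S)=\Psi_{m_k}\circ\dots\circ\Psi_{m_0}(0)=\max_{0\le j\le k}\ (1+m_j)\prod_{i>j}\lambda\sqrt{1+m_i}.\tag{3}$$

Given an integer threshold $n_*$, a batch is *large* if $n_t\ge n_*$ and *small* otherwise. Let $K_t$ be the number of maximal runs of consecutive small batches in rounds $1,\dots,t$.

Throughout, $\varepsilon\in(0,1)$ is fixed. Constants may depend on $\varepsilon$ and $(\mu,C_\nabla,C_\delta,C_l,\sigma,D)$, but never on $d$, $t$ or the stream. Those written $C_*$ or $c_*$ may also depend on $n_*$. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

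## 2. Transported Streaming Gradient

Set $q=\lambda^{-(1-\varepsilon)/2}$, and let $\Pi$ be the projection onto the centered ball of radius $2D$. The method takes the steps

$$x_{j+1}=\Pi(x_j-\gamma_j\hat g_j),\qquad x_0=0,\tag{4}$$

where $\hat g_j$ estimates $\nabla L(x_j)$. We call $j$ the *level*; one level may last several rounds. The learning rates are built from Chebyshev steps (Young, 1953).

**Lemma 1.** *There are a periodic sequence $(\gamma_j)$ and a constant $C_1$ with the following property. Under (1), if $\|\hat g_i-\nabla L(x_i)\|_2\le q^i$ for all $i<j$, then $\|x_j-\theta^*\|_2\le C_1q^j$.*

There are two ways to form $\hat g_j$ from $m$ fresh observations. The *direct* estimate averages their gradients at $x_j$. The *transported* estimate starts from a stored pair $(x_i,\hat g_i)$ with $i<j$. With $v=x_j-x_i$ and $h=m^{-1/4}$, it computes the average $\bar g$ of the fresh gradients at $x_j+hv/\|v\|$ and returns

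$$\hat g_j=(1-w)\hat g_i+w\bar g,\qquad w=\frac{\|v\|}{\|v\|+h}.\tag{5}$$

If $v=0$, it returns $\hat g_i$. Querying beyond the iterate in this way is the gradient transport of Arnold et al. (2019), which Cutkosky and Mehta (2020) analyzed under a Lipschitz Hessian. The radius $m^{-1/4}$ is the usual balance for noisy finite differences (Polyak and Tsybakov, 1990).

Let $\bar\sigma=\sigma+C_l(3D+1)$ and $B=\max\{1,\bar\sigma,C_1(2\bar\sigma+C_\delta)\}$. Each stored pair $i$ carries a deterministic accuracy $a_i$. At level $j$, define

$$A_j(m)=\min\Big\{Bm^{-1/2},\ \min_{i<j\text{ stored}}\big(a_i+Bq^im^{-1/4}\big)\Big\}.\tag{6}$$

The *best estimate for $m$* is the direct or transported estimate that attains this minimum. The *quota* $m_j^*$ is the least integer $m\ge n_*$ with $A_j(m)\le q^j$.

The *transported streaming gradient* (TSG) treats a batch arriving at level $j$ as follows.

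1. If $n_t\ge m_j^*$, it forms the best estimate for $n_t$ from this batch alone. It stores $(x_j,\hat g_j)$ with $a_j=A_j(n_t)$ and takes the step (4).
2. Otherwise, it adds the batch to a pool, evaluating it at the point prescribed by the best estimate for $m_j^*$. Once the pool holds at least $m_j^*$ gradients, it forms that estimate and takes the step (4), storing nothing.

The pool is emptied after every step. If $J_t$ is the level after round $t$, the output is $\theta_t=x_{J_t}$. Each batch is evaluated at a single point, and neither the horizon nor the future batch sizes are used.

**Theorem 1.** *Let $n_*$ be sufficiently large. Under (1) and Assumptions A1–A3, for every stream, dimension and $t$, TSG satisfies*

$$\mathbb E\|\theta_t-\theta^*\|^2\le\min\Big\{C_*^{1+K_t}M_t^{-(1-\varepsilon)},\ C_*M_t^{-1/C_*}\Big\}.$$

The gain comes from the factor $q^i$ in (6). After a burst, small batches only have to measure a change in the gradient, and their error is proportional to the distance traveled.

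## 3. Minimax Lower Bound

The next bound also applies to learners that know the whole stream and the horizon.

**Theorem 2.** *Let $n_*$ be sufficiently large, and fix a stream and a horizon $T$. For all sufficiently large $d$ and every learner, there is an objective satisfying (1), with losses*

$$l_{t,i}(\theta)=L(\theta)+\langle\xi_{t,i},\theta\rangle,\qquad\xi_{t,i}\ \text{i.i.d. }\mathcal N(0,\sigma^2I/d),\tag{7}$$

*for which*

$$\mathbb E\|\theta_T-\theta^*\|^2\ge\max\Big\{C_*^{-1-K_T}M_T^{-(1+\varepsilon)},\ C_*^{-1}M_T^{-C_*}\Big\}.$$

The losses (7) satisfy A1–A3. Combining the two theorems and letting $\varepsilon\to0$ gives our main conclusion.

**Corollary 1 (minimax rate).** *If $M_t\to\infty$ and $K_t=o(\log M_t)$ for every fixed, sufficiently large $n_*$, then*

$$\mathcal R_t=M_t^{-1+o(1)}.$$

*This holds in particular for every stream with $n_t\to\infty$.*

For the last statement, $K_t$ is bounded. Also $M_t\to\infty$, because a bound on $W(S)$ bounds both the number of cuts and the size of each block. No monotonicity or regularity of the stream is needed.

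The hard objective is a random quadratic plus Gaussian fields at all dyadic scales. A quadratic plus an isotropic field is a classical random landscape (Fyodorov, 2004), and Benning and Döring (2024) study first-order methods on such fields through Gaussian conditioning. The conditioning of a random matrix on adaptive queries follows Simchowitz et al. (2018). The new ingredient is Lemma 2. It uses a perturbation whose gradient vanishes at all queries up to a burst and is hidden by the noise after it.

## 4. Examples

We first add bursts to a constant stream.

**Corollary 2 (constant streaming-batches with bursts).** *Suppose that all batches other than the bursts have a fixed size $C_\rho$.*

*(i) For one burst of size $b$, preceded by $a\ge1$ observations and followed by $m\ge1$ observations, as $a+m\to\infty$,*

$$\mathcal R_T=\min\{a+b+m,\ m+a\sqrt m\}^{-1+o(1)}.$$

*(ii) Fix $k$. For $k$ bursts of size $b$ separating $k+1$ stretches of $m$ observations, as $m\to\infty$,*

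$$\mathcal R_T=\min\{m+b,\ m^{1+k/2}\}^{-1+o(1)}.$$

*(iii) In case (ii), suppose the learner evaluates each burst at a single point. For large $m$, a lower bound $c\,m^{-(1+k/2)(1+\varepsilon)}$ holds in every dimension $d\ge C\log m$, with $c$ and $C$ also depending on $k$.*

By (i), a burst that is $r$ times larger than the past is absorbed, up to the $o(1)$ in the exponent, by about $r^2$ further observations. By (ii), each sufficiently large burst adds $1/2$ to the exponent. The usual methods obtain no such gain.

**Proposition 1.** *In the setting of Corollary 2(ii), run SSG from $0$ with any deterministic learning rates in $[0,1/C_\nabla]$. On a one-dimensional quadratic with noise (7), every deterministic convex combination of its iterates, including ASSG, has mean squared error at least*

$$\frac{(1-1/\kappa)^{2k}}{D^{-2}+\mu^2(k+1)m/\sigma^2}.$$

For varying streams, (2) locates the growth at which data begin to be wasted.

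**Corollary 3 (varying streaming-batches).**

*(i) If $n_t=\lceil G^t\rceil$ with $G>1$, then $\mathcal R_t^{1/t}\to1/\min\{G,\lambda\}$.*

*(ii) If $n_{2^j}=\lceil2^{cj^2}\rceil$ for $j\ge1$ with $c>0$, and $n_t=1$ otherwise, then $\mathcal R_t=N_t^{-\min\{1,\,1/(4c)\}+o(1)}$.*

## 5. Conclusion

Under a Lipschitz Hessian, the value of a burst depends on the precision reached before it and on the amount of data after it. Recursion (2) describes this dependence, and gradient transport attains it.

The results determine exponents, not leading constants. For streams that alternate frequently between bounded and very large batches, the exponent is determined only up to a constant factor. The general lower bound requires high dimension, and it does not apply when a loss may be evaluated twice. The exact rates in a fixed small dimension, and with two evaluations per loss, are not settled here.

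## 6. Proofs

Two auxiliary propositions are deferred to Appendix A.

### 6.1. Proofs for Section 2

*Proof of Lemma 1.* Fix $\lambda^{-1/2}<q_0<q_1<q$, and choose $p$ with $3\lambda^{-p/2}\le q_0^p$. A *cycle* consists of $p$ steps whose learning rates are the reciprocals of the zeros of the degree-$p$ Chebyshev polynomial of $[\mu,C_\nabla]$. These rates lie in $[1/C_\nabla,1/\mu]$ and satisfy $|\prod_i(1-\gamma_iz)|\le2\lambda^{-p/2}$ on $[\mu,C_\nabla]$.

Suppose first that gradients are exact. Every step is then $\kappa$-Lipschitz and fixes $\theta^*$. If a cycle starts at $x$ with $\kappa^p\|x-\theta^*\|\le D$, its projections are inactive. Linearizing each step at $\theta^*$ shows that the cycle ends within distance

$$2\lambda^{-p/2}\|x-\theta^*\|+C\|x-\theta^*\|^2$$

of $\theta^*$. This is at most $q_0^p\|x-\theta^*\|$ when $\|x-\theta^*\|\le r$, for a small constant $r>0$.

Choose $R_0$ with $3D(1-1/\kappa)^{R_0}\le r$. A *period* consists of $R_0$ steps of size $1/C_\nabla$ followed by $R_1$ cycles. Its length is $R=R_0+pR_1$, and we take $R_1$ so large that $q_0^{pR_1}\le q_1^R$. From any point of the ball, an exact period multiplies the distance to $\theta^*$ by at most $q_1^R$.

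A gradient error changes its own step by at most $1/\mu$ times its norm. The Lipschitz bound therefore gives, over each completed period,

$$\|x_{(u+1)R}-\theta^*\|_2\le q_1^R\|x_{uR}-\theta^*\|_2+R\kappa^R\mu^{-1}q^{uR}.$$

Since $q_1<q$, we get $\|x_{uR}-\theta^*\|_2\le Cq^{uR}$. The same Lipschitz bound covers the indices inside a period. ∎

*Proof of Theorem 1.* The levels, quotas, accuracies and choices in (6) depend only on the stream, so they are deterministic.

**Accuracy of the estimates.** All queries lie within $3D+1$ of $\theta^*$. By A1–A3, an average of $m$ fresh gradients at a point chosen beforehand has conditional mean squared error at most $\bar\sigma^2/m$.

We show by induction on $j$ that the best estimate for $m$ has $L^2$ error at most $A_j(m)$. This implies that the estimate actually used has error at most $q^j$, and at most $a_j$ if it is stored.

The claim is clear for the direct estimate. For (5), put $y=x_j+hv/\|v\|$, so that $x_j=(1-w)x_i+wy$. The Lipschitz Hessian gives

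$$\|\nabla L(x_j)-(1-w)\nabla L(x_i)-w\nabla L(y)\|\le\tfrac12C_\delta w(1-w)\|y-x_i\|^2=\tfrac12C_\delta h\|v\|.$$

Moreover, $w\le\|v\|/h$, and $\|v\|_2\le2C_1q^i$ by Lemma 1 and the induction hypothesis. Hence

$$\|\hat g_j-\nabla L(x_j)\|_2\le a_i+\|v\|_2\Big(\frac{\bar\sigma}{h\sqrt m}+\frac{C_\delta h}2\Big)\le a_i+Bq^im^{-1/4}.$$

This completes the induction. With $P_t=q^{-2J_t}$, Lemma 1 now yields

$$\mathbb E\|\theta_t-\theta^*\|^2\le C_1^2/P_t.\tag{8}$$

**Finding a cut.** Fix $t\ge0$, and write $j=J_t$ and $P_{-1}=0$. Call a stored index $i<j$ *good* if $a_i\le q^j/(1+j-i)$.

Let $i$ be the largest good index, and let $s$ be the round in which it was stored. Then batch $s$ is large and $J_{s-1}=i$. If no index is good, put $i=-1$ and $s=0$. Set $k=j-i\ge1$, $m=N_t-N_s$, and

$$m^\circ=\Big\lceil\min\big\{(Bk(k+1))^2q^{-2j},\ (Bk(k+1))^4q^{-4k}\big\}\Big\rceil,\qquad\bar m=\max\{m^\circ,n_*\}.$$

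When $i=-1$, the first term attains the minimum. For $i<i'\le j$, use the direct estimate if the first term is smaller, and transport from $i$ otherwise. In both cases,

$$A_{i'}(\bar m)\le\frac{q^j}{k+1}+\frac{q^j}{k(k+1)}=\frac{q^j}k\le\frac{q^j}{1+j-i'}\le q^{i'}.$$

Thus $m^*_{i'}\le\bar m$. Furthermore, every batch in rounds $s+1,\dots,t$ is smaller than $\bar m$, since otherwise it would have created a good index larger than $i$.

Each of the $k$ levels $i+1,\dots,j$ has therefore received fewer than $2\bar m$ observations, and $1+m\le3k\bar m$.

Put $X=\min\{q^{-2j},q^{-4k}\}$. Since $X\ge q^{-2(k-1)}$,

$$3km^\circ\le Ck^9X\le C'X^{1+\varepsilon/2},\tag{9}$$

where $C'$ does not depend on $n_*$. We also have $P_t\ge X$ and $P_t\ge X^{1/2}P_{s-1}$.

We claim that

$$P_t\ge c\,\max\Big\{(1+m)^{1-\varepsilon},\ \big(\lambda\sqrt{1+m}\big)^{1-\varepsilon}P_{s-1}\Big\},\tag{10}$$

where $c$ depends on the block of rounds $s+1,\dots,t$ as follows.

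- If the block is empty, $c=1$ works, because $P_t\ge1$ and $P_t\ge q^{-2}P_{s-1}$.
- If the block contains a large batch, then $\bar m>n_*$, so $\bar m=m^\circ$. Also $m\ge n_*$. For $n_*$ sufficiently large, (9) gives $X\ge\lambda^2(1+m)^{1-\varepsilon}$, and again $c=1$ works.
- Otherwise, the block is non-empty and all its batches are small. Using $\bar m\le n_*m^\circ$ in (9) gives (10) with $c=c_*\in(0,1)$.

**Final bound.** Repeat the construction at time $s-1$ until $s=0$. This produces a set $S$ of cuts, all at large batches. Blocks of the third kind are distinct maximal runs of small batches, so there are at most $K_t$ of them. By (3) and (10),

$$P_t\ge c_*^{K_t}W(S)^{1-\varepsilon}\ge c_*^{K_t}M_t^{1-\varepsilon}.$$

For the second bound, every cut satisfies

$$P_t/P_{s-1}\ge\max\{q^{-2},\ c_*(\lambda\sqrt{1+m})^{1-\varepsilon}\}.$$

Choose $\beta\in(0,1)$ with $q^{-2(1-\beta)}c_*^\beta\ge1$. A weighted geometric mean shows that this ratio is at least $(\lambda\sqrt{1+m})^{\beta(1-\varepsilon)}$. Applying the first term of (10) to the block that attains the maximum in (3) gives $P_t\ge c_*W(S)^{\beta(1-\varepsilon)}$. Both claims follow from (8). ∎

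### 6.2. Proofs for Section 3

**The random objective.** Let $A$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/d$ on the diagonal and $1/d$ elsewhere. As $d\to\infty$, its spectral distribution tends to the semicircle law on $[-2,2]$ and $\|A\|\to2$, both in probability (Anderson et al., 2010).

Let $V_0,V_1,\dots$ be independent centered Gaussian fields, independent of $A$, each with covariance $d^{-1}e^{-\|x-y\|^2/2}$. Let $\chi(x)=\chi_0(\|x\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3,\infty)$. Define

$$L(x)=\tfrac12\langle x,Hx\rangle+\tau\chi(x)V(x),\qquad H=\bar cI+\bar sA,\qquad V(x)=\sum_{\ell\ge0}2^{-\ell(3+\varepsilon/2)}V_\ell(2^\ell x),\tag{11}$$

where $\bar c=(C_\nabla+\mu)/2$. The quantity

$$\omega=\frac{\bar c-\sqrt{\bar c^2-4\bar s^2}}{2\bar s}$$

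tends to $\lambda^{-1/2}$ as $\bar s\uparrow(C_\nabla-\mu)/4$. We can therefore choose $\bar s,\eta>0$ such that

$$2\bar s+2\eta\le\frac{C_\nabla-\mu}2,\qquad\eta\le\min\{C_\delta,\mu,\mu D\},\qquad\omega-\frac{2\eta}\mu>\lambda^{-(1+\varepsilon)/2}.\tag{12}$$

Let $\Omega$ be the event that $\|\bar sA\|\le2\bar s+\eta$ and that the first three derivatives of $\tau\chi V$ have norm at most $\eta$ everywhere. By Proposition A.2, a small constant $\tau>0$ ensures $\mathbb P(\Omega)\to1$ as $d\to\infty$. On $\Omega$, condition (1) holds and $\|\theta^*\|\le\eta/\mu\le1$.

The losses are given by (7). We condition on the learner's randomness, so that it is deterministic. All estimates below are uniform over learners.

**Lemma 2.** *There is a constant $C_2\ge4$ with the following property. Let $U\subseteq U'$ be subspaces determined by the observations of rounds $1,\dots,t$, with $\dim U'\le p\le d/2$. Suppose that at most $m$ of these observations are made at points outside $U$. For $Q>0$, put $Q'=C_2(1+m)^{\varepsilon/4}\Psi_m(Q)$. Then*

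$$\mathbb P\big(\Omega,\ \operatorname{dist}(\theta^*,U)^{-2}\le Q,\ \operatorname{dist}(\theta^*,U')^{-2}>Q'\big)\le(9Q')^{p/2}e^{-d/32}.$$

*The same holds for $U=\emptyset$ and $Q=0$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$.*

*Proof.* The likelihood of the data is proportional to

$$\prod\exp\big(-d\|g-\nabla L(y)\|^2/2\sigma^2\big),$$

where the product runs over the queries $y$ and their answers $g$. This is the same as if the queries had been fixed in advance. Given the data, $L$ is therefore Gaussian, and its covariance can be computed with the queries, $U$ and $U'$ treated as deterministic. We do not condition on $\Omega$.

**Conditional variance.** Let $\mathcal X$ be the set of $x\in U'$ with $\|x\|\le1$ and $\operatorname{dist}(x,U)^{-2}\le4Q$. Fix $x\in\mathcal X$ and a unit vector $e\perp U'$. Choose $h=2^{-\ell}$ with

$$\tfrac12(1+m)^{-1/4}<h\le(1+m)^{-1/4},$$

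and put $\alpha=\tau h^{2+\varepsilon/2}$.

Suppose first that $U\neq\emptyset$. Write the component of $x$ orthogonal to $U$ as $ru$, with $r>0$ and $\|u\|=1$. Then $u\in U'$, so $u\perp e$. Define

$$Z_0=r\,(\partial_eV_\ell)(x/h)+h\,(\partial_u\partial_eV_\ell)(x/h).$$

Differentiating the covariance kernel gives $\operatorname{Var}Z_0=(r^2+h^2)/d$ and

$$\operatorname{Cov}(Z_0,L(y))=\frac\alpha d\psi(y),\qquad\psi(y)=\langle e,y\rangle\langle u,y\rangle\,\chi(y)\,e^{-\|y-x\|^2/2h^2}.$$

Both linear factors vanish on $U$, so $\nabla\psi=0$ on $U$. Also $\nabla\psi(x)=re$. Finally, the inequalities $|\langle e,y\rangle|\le\|y-x\|$, $|\langle u,y\rangle|\le r+\|y-x\|$ and $h\le1$ give

$$\sup_y\|\nabla\psi(y)\|^2\le C(r^2+h^2).$$

Summing over the queries $y$ and their noises $\xi$, let

$$Z=Z_0-\frac\alpha{\sigma^2}\sum\langle\nabla\psi(y),\xi\rangle.$$

Then $Z$ is uncorrelated with every observation $\nabla L(y)+\xi$. At most $m$ terms of the sum are non-zero, so

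$$\operatorname{Var}Z\le\frac{r^2+h^2}d\Big(1+\frac{C\alpha^2m}{\sigma^2}\Big),\qquad\operatorname{Cov}(Z,\partial_eL(x))=\frac{\alpha r}d.$$

The latter covariance is unchanged when we subtract from $\partial_eL(x)$ its linear regression on the observations. By the Cauchy–Schwarz inequality,

$$\frac1{d\operatorname{Var}(\partial_eL(x)\mid\text{data})}\le\Big(1+\frac{h^2}{r^2}\Big)\Big(\frac1{\alpha^2}+\frac{Cm}{\sigma^2}\Big)\le C'(1+m)^{\varepsilon/4}\Psi_m(Q)=:\frac1v.\tag{13}$$

If $U=\emptyset$, take $Z_0=(\partial_eV_\ell)(x/h)$ and omit the factor $\langle u,y\rangle$ from $\psi$. Then $\operatorname{Var}Z_0=1/d$, $\nabla\psi(x)=e$ and $\|\nabla\psi\|\le C$. The same calculation gives (13) without the factor $1+h^2/r^2$.

**Small gradients are unlikely.** Given the data, the projection of $\nabla L(x)$ onto $U'^\perp$ is Gaussian in dimension $d'\ge d/2$, with covariance at least $(v/d)I$. Shifting a centered isotropic Gaussian can only reduce the probability of a centered ball. Hence

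$$\mathbb P\big(\|\nabla L(x)\|^2\le v/4\mid\text{data}\big)\le\mathbb P(\chi^2_{d'}\le d'/2)\le e^{-d/32},\tag{14}$$

where $\chi^2_{d'}$ is a chi-squared variable.

Take a $Q'^{-1/2}$-net of $\mathcal X$, contained in $\mathcal X$, with at most $(9Q')^{p/2}$ points. On the event in the lemma, the projection of $\theta^*$ onto $U'$ belongs to $\mathcal X$, because $Q'\ge4Q$ and $\|\theta^*\|\le1$. Some net point $x$ then lies within $2Q'^{-1/2}$ of $\theta^*$. For $C_2$ large enough, it satisfies $\|\nabla L(x)\|^2\le4C_\nabla^2/Q'\le v/4$. A union bound in (14) finishes the proof. ∎

Lemma 2 loses a constant factor at each use. Consecutive cuts require a sharper estimate.

Treat the output $\theta_T$ as a query of round $T+1$. For $0\le t\le T$, let $U_t$ be the span of the queries of rounds $1,\dots,t+1$, and put $\Delta_t=\operatorname{dist}(\theta^*,U_t)$. The space $U_t$ is determined by the observations up to round $t$, and its dimension is at most $N_T+1$.

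**Lemma 3.** *For $1\le t\le T$ and $Q>0$, as $d\to\infty$,*

$$\mathbb P\big(\Omega,\ \Delta_{t-1}^{-2}\le Q,\ \Delta_t^{-2}>\lambda^{1+\varepsilon}Q\big)\to0.$$

*Proof.* Put $U=U_{t-1}$. Let $\mathcal G$ be generated by $V$, all the noises, and the products $Ay$ for the queries $y$ of rounds $1,\dots,t$. Then $U$, $U_t$ and the restriction of $\nabla L$ to $U$ are $\mathcal G$-measurable.

Orthonormalize the queries successively. Each new direction is determined by what has already been revealed, and its product with $A$ reveals one more row in this basis. By orthogonal invariance and independence of the entries, the compression of $A$ to $U^\perp$, given $\mathcal G$, is again a symmetric Gaussian matrix with the same entry variances.

Let $\tilde H$ be the compression of $H$ to $U^\perp$. On $\Omega$, we have $\tilde H\succeq\mu I$. Orthogonal invariance and the semicircle law, applied to $z\mapsto\max\{z,\mu\}^{-i}$, give on $\Omega$

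$$\langle w',\tilde H^{-i}w\rangle=g_i\langle w',w\rangle+o_{\mathbb P}(1)\|w'\|\|w\|,\qquad i=1,2,\tag{15}$$

for all $\mathcal G$-measurable $w,w'\in U^\perp$. Here $g_i$ is the mean of $(\bar c+\bar sz)^{-i}$ under the semicircle law.

The Stieltjes transform of that law satisfies $\bar s^2g_1^2-\bar cg_1+1=0$, with $\bar sg_1=\omega$. Differentiating in $\bar c$ gives $g_2=g_1^2/(1-\omega^2)$.

Apply (15) along an orthonormal basis of $U_t\cap U^\perp$. The projection of $\tilde H^{-1}w$ onto this space has squared norm at most $(g_1^2+o_{\mathbb P}(1))\|w\|^2$, whereas $\|\tilde H^{-1}w\|^2=(g_2+o_{\mathbb P}(1))\|w\|^2$. Consequently,

$$\operatorname{dist}(\tilde H^{-1}w,U_t)\ge\omega\|\tilde H^{-1}w\|-o_{\mathbb P}(1)\|w\|.\tag{16}$$

For $x$ in the unit ball of $U$, let $w(x)$ be the projection of $\nabla L(x)$ onto $U^\perp$. On $\Omega$, this map is bounded and Lipschitz, with constants independent of $d$. The dimension of $U$ is bounded too. Finite nets therefore make (16) uniform over the vectors $w(x)$, with an additive error $o_{\mathbb P}(1)$.

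Now write $\theta^*=x+z$ with $x\in U$ and $z\perp U$, so that $\|z\|=\Delta_{t-1}$. Projecting $\nabla L(\theta^*)=0$ onto $U^\perp$ gives $\|w(x)+\tilde Hz\|\le\eta\|z\|$. Hence

$$\|z+\tilde H^{-1}w(x)\|\le\frac\eta\mu\|z\|.$$

Together with (16), this yields $\Delta_t\ge(\omega-2\eta/\mu)\Delta_{t-1}-o_{\mathbb P}(1)$ on $\Omega$. The strict inequality in (12) concludes the proof. ∎

*Proof of Theorem 2.* Take any set of cuts $S=\{s_1<\dots<s_k\}$, with block sizes $m_0,\dots,m_k$. Define $Q_{-1}=0$ and

$$Q_j=\begin{cases}\lambda^{1+\varepsilon}Q_{j-1},&j\ge1\text{ and }m_j=0,\\ C_2(1+m_j)^{\varepsilon/4}\Psi_{m_j}(Q_{j-1}),&\text{otherwise.}\end{cases}$$

With probability tending to one as $d\to\infty$, the event $\Omega$ holds and $\Delta_{s_{j+1}-1}^{-2}\le Q_j$ for every $j$. For $j=0$, this is Lemma 2 with $U=\emptyset$. For a later empty block, it is Lemma 3. For a later non-empty block, apply Lemma 2 with $U=U_{s_j-1}$ and $U'=U_{s_{j+1}-1}$. Since $U$ contains all queries through round $s_j$, at most $m_j$ observations are made outside it.

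We have $\|\theta_T-\theta^*\|\ge\Delta_T$. Averaging over the learner's randomness and over (11) shows that, for large $d$, some objective satisfying (1) has risk at least $1/(2Q_k)$.

It remains to bound $Q_k$. If $Q\le\Gamma W^{1+\varepsilon}$ with $\Gamma\ge1$, then

$$C_2(1+m)^{\varepsilon/4}\Psi_m(Q)\le C_2(1+m)^{-\varepsilon/4}\,\Gamma\,\Psi_m(W)^{1+\varepsilon}.$$

Take $n_*\ge C_2^{4/\varepsilon}$, so that $C_2(1+m)^{-\varepsilon/4}\le1$ whenever $m\ge n_*$. By induction,

$$Q_k\le C_2^{1+k'}W(S)^{1+\varepsilon},\qquad k'=\#\{j\ge1:\ 1\le m_j<n_*\}.$$

For the first bound, choose $S$ from Proposition A.1. Every block counted by $k'$ is then a maximal run of small batches, so $k'\le K_T$. Also $W(S)\le C_*^{K_T}M_T$.

For the second bound, choose a minimizer in (3), and use $\lambda^{k'}\le\lambda^k\le W(S)=M_T$. ∎

### 6.3. Proofs for Section 4

*Proof of Corollary 2.* With $k$ bursts, $K_T\le k+1$ for every $n_*>C_\rho$. Thus Theorems 1 and 2 give $\mathcal R_T=M_T^{-1+o(1)}$. By Proposition A.1 with threshold $C_\rho+1$, restricting the cuts to bursts changes $M_T$ by a factor depending only on $k$, $C_\rho$ and $\lambda$.

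In (i), the two possible values of $W(S)$ are $1+a+b+m$ and $\max\{1+m,\lambda(1+a)\sqrt{1+m}\}$.

In (ii), cutting at every burst gives order $m^{1+k/2}$. Leaving any burst uncut gives at least $m+b$, and $S=\emptyset$ attains this order.

For (iii), let $U^{(j)}$ be the span of the points used for bursts $1,\dots,j+1$, counting the output as burst $k+1$. Put $U^{(-1)}=\emptyset$. For $j=0,\dots,k$, apply Lemma 2 to $U^{(j-1)}\subseteq U^{(j)}$ just before burst $j+1$. We may take $p=k+1$, and at most $(k+1)m$ observations are made outside $U^{(j-1)}$.

The final precision bound is $Q_k\le Cm^{(1+k/2)(1+\varepsilon)}$. The total failure probability is at most

$$\mathbb P(\Omega^c)+(k+1)(9Q_k)^{(k+1)/2}e^{-d/32},$$

which is below $1/2$ for large $m$ and $d\ge C\log m$. ∎

*Proof of Proposition 1.* Take $L(\theta)=\mu(\theta-D)^2/2$, and let $\bar\xi_t$ be the mean noise of batch $t$. The SSG error obeys

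$$\theta_t-D=(1-\mu\gamma_t)(\theta_{t-1}-D)+\mu\gamma_t(-\bar\xi_t/\mu).$$

It is therefore a convex combination of $-D$ and the variables $-\bar\xi_s/\mu$, with weights $w_0,w_1,\dots$.

The total weight on $-D$ and the ordinary batches never decreases in an ordinary round. At a burst, it is multiplied by at least $1-1/\kappa$. It is thus at least $(1-1/\kappa)^k$ for every iterate, and hence for every convex combination of iterates.

The mean squared error is $w_0^2D^2+\sum_sw_s^2\sigma^2/(\mu^2n_s)$. Drop the burst terms and apply the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 3.* (i) Let $u$ be the last uncut round, or $0$ if there is none. Then $W(S)\ge G^u\lambda^{t-u}\ge\min\{G,\lambda\}^t$. Taking no cuts gives $O(G^t)$, and cutting everywhere gives $\lambda^t$. Corollary 1 applies.

(ii) Take $t=2^{k+1}-1$, so that $K_t\le k+1$. By Proposition A.1 with threshold $2$, restricting the cuts to bursts changes $\log_2M_t$ by $O(k)$.

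Let $j$ be the index of the last uncut burst, or $0$ if there is none. The block after burst $i>j$ has $2^i-1$ observations, so

$$\log_2W(S)\ge cj^2+\tfrac14(k^2-j^2)\ge\min\{c,1/4\}\,k^2.$$

Taking no cuts gives $ck^2+O(k)$, and cutting at all bursts gives $k^2/4+O(k)$. Since $\log_2N_t\sim ck^2$, Theorems 1 and 2 prove the claim along these times. It extends to all $t$ because $\mathcal R_t$ is non-increasing. ∎

## A. Technical Proofs

**Proposition A.1.** *For every threshold $n_*$, there is a set $S$ of cuts, all at large batches, such that $W(S)\le C_*^{K_t}M_t$.*

*Proof.* Start from a minimizer in (3) and delete its cuts at small batches. Consider a new block, of size $m$, that contains $p\ge1$ deleted cuts and old blocks of sizes $m'_0,\dots,m'_p$. Then

$$1+m\le n_*\sum_{i=0}^p(1+m'_i).$$

The map $F=\Psi_{m'_p}\circ\dots\circ\Psi_{m'_0}$ satisfies

$$F(M)=\max\Big\{F(0),\ M\prod_{i=0}^p\lambda\sqrt{1+m'_i}\Big\},\qquad F(0)\ge\lambda^{p-i}(1+m'_i)\quad\text{for each }i.$$

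It follows that

$$1+m\le\frac{n_*\lambda}{\lambda-1}F(0),\qquad\lambda\sqrt{1+m}\le\sqrt{n_*(p+1)}\,\lambda^{-p}\prod_{i=0}^p\lambda\sqrt{1+m'_i}.$$

Hence $\Psi_m\le C_*F$, uniformly in $p$.

Each such new block contains a maximal run of small batches, so there are at most $K_t$ of them. Composing these inequalities, and using $\Psi_m(CM)\le C\Psi_m(M)$ for $C\ge1$, proves the claim. ∎

**Proposition A.2.** *The field $V$ in (11) is almost surely $C^3$ on the ball of radius $2$. There is a constant $C$ such that, with probability tending to one as $d\to\infty$, the first three derivatives of $\chi V$ have operator norm at most $C$ everywhere.*

*Proof.* We use two standard facts about a separable centered Gaussian process $Z$ (Adler and Taylor, 2007).

- Dudley's bound states that $\mathbb E\sup Z\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number in the $L^2$ metric.
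- The Borell–TIS inequality states that a bounded $Z$ satisfies $\mathbb P(\sup Z>\mathbb E\sup Z+1)\le\exp(-1/(2\sup\operatorname{Var}Z))$.

Let $G$ be a standard Gaussian vector. For unit vectors $u_1,\dots,u_k$ with $k\le4$, the spectral representation of the kernel gives

$$\operatorname{Var}\big(\nabla^kV_0(x)[u_1,\dots,u_k]\big)=d^{-1}\,\mathbb E\prod_i\langle G,u_i\rangle^2\le C/d.$$

For $0\le k\le3$, the $L^2$ metric of this process is thus at most

$$Cd^{-1/2}\min\Big\{1,\ \|x-x'\|+\sum_i\|u_i-u_i'\|\Big\}.$$

On $\{\|x\|\le R\}$, its covering number at radius $Cd^{-1/2}r$ is at most $(C(2+R)/r)^{4d}$ for $r<1$, and equals one for $r\ge1$. Dudley's bound and symmetry give

$$\mathbb E\sup_{\|x\|\le R}\|\nabla^kV_0(x)\|\le C\sqrt{\log(2+R)}.$$

On the ball of radius $2$, the expected supremum norms of the $k$-th derivatives of the summands in (11) therefore add up to at most

$$C\sum_{\ell\ge0}2^{-\ell(3+\varepsilon/2-k)}\sqrt{\ell+2}<\infty.$$

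So the series converges almost surely in $C^3$ there. The corresponding directional derivatives of $V$ have variance at most $C/d$. By the Borell–TIS inequality, their suprema are bounded by a constant with probability tending to one.

Finally, $\chi$ is supported in this ball, and its derivatives are bounded independently of $d$. The product rule concludes the proof. ∎
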